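# Edge expansion via columns: Short proofs for a conic formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hrga, Siebenhofer and Wiegele (2024) expressed the edge expansion of a graph as a completely positive program. They also showed that its doubly non-negative relaxation, with an added diagonal constraint, dominates a basic relaxation. We derive both results in a few lines from the fact that the columns of a feasible matrix, and those of its factors, satisfy the homogenized linear constraints. No convexification theorem is needed, and the diagonal constraint turns out to be redundant. We also give an explicit Slater point of the facially reduced relaxation for graphs with at least four vertices, and show that none exists for three vertices.

## 1 Introduction

Consider a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $n\ge 3$, and put $k=\lfloor n/2\rfloor$. Call a set $S\subseteq V$ *admissible* if $1\le |S|\le k$, and let $\partial S$ be the set of edges with exactly one end in $S$. The edge expansion of $G$ is

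$$
h(G)=\min_{S\text{ admissible}}\frac{|\partial S|}{|S|}.
$$

Gupte, Siebenhofer and Wiegele [4] compute this number exactly using semidefinite programming. Hrga, Siebenhofer and Wiegele [6] instead bound it from below. They consider a completely positive program (CP), its doubly non-negative relaxation (DNN-P), and a basic relaxation $(\mathrm{DNN}_{n+1})$, all of which are recalled below. Their main theoretical result is

$$
h(G)=\operatorname{val}(\text{CP})\ \ge\ \operatorname{val}(\text{DNN-P})\ \ge\ \operatorname{val}(\mathrm{DNN}_{n+1}), \tag{1}
$$

where the last inequality is proved after adding a diagonal constraint to (DNN-P). See formula (9) and Theorem 14 of [6].

In [6], the equality in (1) is deduced from the theory of He, Liu and Tawarmalani [5]. This involves a projective correspondence between convex hulls, a facial decomposition for the linear equations, and another face argument for the binary variables. The last inequality rests on five auxiliary results [6, Propositions 4, 8, 9, 10 and 13]. The accompanying theorem on strict feasibility [6, Theorem 7] uses total unimodularity and a theorem of Hu, Sotirov and Wolkowicz [7].

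We replace these arguments by a single lemma with a one-line proof. Our contributions are the following.

- Applying the lemma to the columns of a non-negative factor, we obtain the equality in (1) and a description of the whole feasible set of (CP) (Theorem 2).
- Applying it to the columns of the matrix variable itself, we obtain the last inequality in (1), without the added constraint (Theorem 5).
- We write down a Slater point for every $n\ge4$, and show that $n=3$ must be excluded from [6, Theorem 7] (Theorem 3).

The proofs rely on no outside results, but the techniques have known sources. Examining the terms of a completely positive decomposition is Burer's method [2], and it also underlies [5, Remark 4]. Amaral and Bomze [1] gave a copositive reformulation of general mixed-integer fractional quadratic problems. Our lemma is a standard computation, found in [3, Proposition 1] and [6, Proposition 4]. Viewing the columns of a lifted matrix as points of the homogenized linear relaxation goes back to Lovász and Schrijver [8]. For graph bisection, Wolkowicz and Zhao [10] derived the analogous column identities, and Sotirov [9] used them to compare relaxations. What we add is the observation that these elementary steps suffice for all the results above.

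**Outline.** Section 2 recalls the basic relaxation. Section 3 contains the lemma and the exactness of (CP). Section 4 treats strict feasibility and the comparison of the relaxations, and Section 5 concludes.

**Notation.** We write $e$ for the all-ones vector, $u_i$ for the $i$-th unit vector and $\chi_S$ for the indicator vector of $S$, all in $\mathbb R^n$. Matrices carry the trace inner product $\langle\cdot,\cdot\rangle$ and the Frobenius norm $\|\cdot\|$. The sign $\ge$ is meant entrywise, while $\succeq 0$ and $\succ0$ denote positive semidefiniteness and definiteness. A symmetric matrix is *doubly non-negative* (DNN) if it is positive semidefinite and entrywise non-negative. It is *completely positive* if it equals $UU^\top$ for some $U\ge0$. The optimal value of a program is denoted by $\operatorname{val}$.

## 2 The basic DNN relaxation

Let $L$ be the Laplacian of $G$, so that $x^\top Lx=\sum_{\{i,j\}\in E}(x_i-x_j)^2$. In particular, $Le=0$ and $\chi_S^\top L\chi_S=|\partial S|$. The basic relaxation of [6] is

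$$
\begin{aligned}
\min\quad&\langle L,\bar Y\rangle\\
\text{s.t.}\quad& e^\top\bar y=1,\qquad \operatorname{diag}(\bar Y)=\bar y,\\
&1/k\le\rho\le1,\qquad 1\le e^\top\bar Ye\le k,\\
&\begin{pmatrix}\bar Y&\bar y\\ \bar y^\top&\rho\end{pmatrix}\text{ is DNN}.
\end{aligned}
\tag{$\mathrm{DNN}_{n+1}$}
$$

An admissible set $S$ corresponds to the feasible point $(\bar Y,\bar y,\rho)=(\chi_S\chi_S^\top,\chi_S,1)/|S|$.

## 3 The completely positive formulation

### 3.1 Columns of feasible matrices

We write vectors in $\mathbb R^{2n+3}$ as $v=(x,z,s,t,\lambda)$ with $x,z\in\mathbb R^n$ and $s,t,\lambda\in\mathbb R$. Here $z,s,t$ are slack variables and $\lambda$ is the homogenizing coordinate. The linear constraints of [6] are collected in the matrix

$$
M=\begin{pmatrix}
e^\top&0&1&0&-k\\
e^\top&0&0&-1&-1\\
I&I&0&0&-e
\end{pmatrix},
$$

which is written there as $(C\ \ {-d})$. Thus $Mv=0$ means

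$$
z=\lambda e-x,\qquad s=k\lambda-e^\top x,\qquad t=e^\top x-\lambda. \tag{2}
$$

For every $S\subseteq V$, the vector

$$
v_S=(\chi_S,\ e-\chi_S,\ k-|S|,\ |S|-1,\ 1)
$$

satisfies (2). It is non-negative exactly when $S$ is admissible.

The matrix variable $\widetilde Y$ is symmetric of order $2n+3$ and is partitioned like $v$. We denote its $(x,x)$, $(x,z)$, $(z,x)$ and $(z,z)$ blocks by $Y^{11}$, $Y^{12}$, $Y^{21}$ and $Y^{22}$, and its last column by $(y^1,y^2,y^3,y^4,\rho)$. Program (9) of [6] is

$$
\begin{aligned}
\min\quad&\langle L,Y^{11}\rangle\\
\text{s.t.}\quad& e^\top y^1=1,\qquad \operatorname{tr}(M\widetilde YM^\top)=0,\qquad \operatorname{diag}(Y^{12})=0,\\
&\widetilde Y\text{ is completely positive}.
\end{aligned}
\tag{CP}
$$

**Lemma 1.** *If $\widetilde Y=UU^\top$ and $\operatorname{tr}(M\widetilde YM^\top)=0$, then every column of $U$ and every column of $\widetilde Y$ satisfies (2).*

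*Proof.* We have $\|MU\|^2=\operatorname{tr}(M\widetilde YM^\top)=0$, so $MU=0$ and $M\widetilde Y=0$. ∎

The objective $\frac12\langle L,Y^{11}+Y^{22}\rangle$ is also allowed in [6]. Under the hypotheses of Lemma 1 the two objectives agree. Indeed, each column of $U$ has $z=\lambda e-x$ and hence $z^\top Lz=x^\top Lx$, and summing over the columns gives $\langle L,Y^{22}\rangle=\langle L,Y^{11}\rangle$. All results below therefore hold for either choice.

### 3.2 Exactness

We first apply Lemma 1 to the columns of $U$.

**Theorem 2.** *The feasible set of (CP) is the convex hull of the matrices $v_Sv_S^\top/|S|$ with $S$ admissible, and $\operatorname{val}(\mathrm{CP})=h(G)$.*

*Proof.* Each of these matrices is feasible and has objective value $|\partial S|/|S|$. The feasible set is convex and the objective is linear, so it suffices to write every feasible $\widetilde Y$ as a convex combination of them.

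Let $\widetilde Y=UU^\top$ with $U\ge0$, and let $v=(x,z,s,t,\lambda)$ be a nonzero column of $U$. By Lemma 1 and $U\ge 0$,

$$
0\le x_i(\lambda-x_i)=x_iz_i\le Y^{12}_{ii}=0\qquad\text{for all } i\in V.
$$

Hence $x=\lambda\chi_S$ for some $S\subseteq V$, and (2) gives $v=\lambda v_S$. Since $v$ is nonzero and non-negative, $\lambda>0$ and $S$ is admissible. Summing $vv^\top$ over the columns yields

$$
\widetilde Y=\sum_{S\text{ admissible}}\mu_S\,\frac{v_Sv_S^\top}{|S|}
$$

with $\mu_S\ge0$. Finally, $\sum_S\mu_S=e^\top y^1=1$. ∎

## 4 The DNN relaxation

Program (DNN-P) is obtained from (CP) by requiring only that $\widetilde Y$ be DNN. Completely positive matrices are DNN, which gives the first inequality in (1). Lemma 1 still applies, since every positive semidefinite matrix has the form $UU^\top$. The next two subsections are independent of each other.

### 4.1 Facial reduction

By (2), the pair $(x,\lambda)$ gives linear coordinates on $\ker M$, so this space has dimension $n+1$. Let the columns of $W$ be an orthonormal basis of it. A symmetric matrix $\widetilde Y$ whose columns lie in $\ker M$ equals $WRW^\top$ with $R=W^\top\widetilde YW$. By Lemma 1, (DNN-P) is therefore equivalent to

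$$
\begin{aligned}
\min\quad&\langle L,Y^{11}\rangle\\
\text{s.t.}\quad& e^\top y^1=1,\qquad \operatorname{diag}(Y^{12})=0,\\
&\widetilde Y=WRW^\top\ge0,\qquad R\succeq0 .
\end{aligned}
\tag{DNN-PFR}
$$

A *Slater point* is a feasible $R\succ0$ for which all entries of $\widetilde Y$ are positive, apart from the diagonals of $Y^{12}$ and $Y^{21}$, which are fixed at zero. We use the familiar device of averaging lifted feasible points (cf. [10]), together with a small correction from the empty set.

**Theorem 3.** *Let $n\ge4$ and put*

$$
\widetilde Y_\varepsilon=\frac1{n^2}\Big(\sum_{|S|\in\{1,2\}}v_Sv_S^\top-\varepsilon\, v_\emptyset v_\emptyset^\top\Big).
$$

*Then $R_\varepsilon=W^\top\widetilde Y_\varepsilon W$ is a Slater point of (DNN-PFR) for all sufficiently small $\varepsilon>0$. For $n=3$, every feasible $R$ is singular.*

*Proof.* Let $n\ge4$, so that all sets of size one or two are admissible. Every $v_S$, including $v_\emptyset$, lies in $\ker M$ and has $x_iz_i=0$ for all $i$. Thus $\widetilde Y_\varepsilon=WR_\varepsilon W^\top$ and $\operatorname{diag}(Y^{12})=0$. Moreover, $e^\top y^1=\big(n+2\binom n2\big)/n^2=1$.

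For $i\ne j$, the difference $v_{\{i,j\}}-v_{\{j\}}$ has $(x,\lambda)=(u_i,0)$, while $v_{\{j\}}$ has $\lambda=1$. The vectors in the sum therefore span $\ker M$, and $R_0\succ0$.

Now take a pair of coordinates, possibly equal, other than $\{s,t\}$ and the pairs $\{x_i,z_i\}$. Some $v_S$ in the sum is positive in both:

- If $s$ is not in the pair, use $|S|=2$. Then $t=\lambda=1$, and since $n\ge4$, membership in $S$ can be prescribed for any two vertices.
- If $s$ is in the pair, use $|S|=1$. Then $s=k-1>0$ and $\lambda=1$, and membership can be prescribed for any one vertex.

So the corresponding entries of $\widetilde Y_0$ are positive. For small $\varepsilon>0$ they remain positive and $R_\varepsilon$ remains positive definite. The $(s,t)$ entry of $\widetilde Y_\varepsilon$ is at least $\varepsilon k/n^2>0$, because $v_\emptyset$ has $st=-k$.

If $n=3$, then $k=1$. By (2), each column of a feasible $\widetilde Y$ has $s+t=0$, and hence $s=0$. As $v_\emptyset\in\ker M$ has $s=1$, these columns do not span $\ker M$, so $R$ is singular. ∎

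**Remark 4.** Theorem 7 of [6] is stated under the standing assumption $n\ge3$, and Theorem 3 proves it in every case in which it holds. The correction term matters for $n\in\{4,5\}$. There every admissible set has $st=0$, so no average of lifted feasible points has a positive $(s,t)$ entry.

### 4.2 Comparison to the basic relaxation

We now apply Lemma 1 to the columns of $\widetilde Y$. This completes the proof of (1).

**Theorem 5.** *If $\widetilde Y$ is feasible for (DNN-P), then $(Y^{11},y^1,\rho)$ is feasible for $(\mathrm{DNN}_{n+1})$ and has the same objective value. In particular, $\operatorname{val}(\text{DNN-P})\ge\operatorname{val}(\mathrm{DNN}_{n+1})$.*

*Proof.* Every column $(x,z,s,t,\lambda)$ of $\widetilde Y$ is non-negative and satisfies (2). Hence

$$
\lambda\le e^\top x\le k\lambda .
$$

For the last column this reads $\rho\le1\le k\rho$. For column $j\in V$ it reads

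$$
y^1_j\le\sum_{i\in V}Y^{11}_{ij}\le k\,y^1_j,
$$

and summing over $j$ gives $1\le e^\top Y^{11}e\le k$. Column $j$ also has $z_j=Y^{12}_{jj}=0$, so $x_j=\lambda$, that is, $Y^{11}_{jj}=y^1_j$. Finally, principal submatrices of DNN matrices are DNN, and the two programs have the same normalization and objective. ∎

The same columns give the stronger comparison in [6, Corollary 17], again without an added constraint.

**Corollary 6.** *Every feasible point of (DNN-P) satisfies $\operatorname{diag}(Y^{11})=y^1$, $\operatorname{diag}(Y^{22})=y^2$, and*

$$
Y^{11}_{ij}\le y^1_i,\qquad y^1_i+y^1_j-Y^{11}_{ij}\le\rho\qquad\text{for all } i,j\in V.
$$

*Thus Theorem 5 remains true when these inequalities are added to $(\mathrm{DNN}_{n+1})$.*

*Proof.* The first equation is part of Theorem 5. Using $z=\lambda e-x$ in the last column gives $y^2_j=\rho-y^1_j$. Using it in columns $i$ and $n+j$ gives

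$$
0\le Y^{12}_{ij}=Y^{21}_{ji}=y^1_i-Y^{11}_{ij},\qquad
0\le Y^{22}_{ij}=y^2_j-Y^{12}_{ij}=\rho-y^1_i-y^1_j+Y^{11}_{ij}.
$$

Setting $i=j$ in the second formula yields $Y^{22}_{jj}=y^2_j$. ∎

## 5 Conclusion

The exactness of (CP) and the dominance of (DNN-P) both follow from reading the equations (2) column by column, once in a non-negative factor and once in the matrix itself. By Corollary 6, the diagonal constraints of [6] do not change the feasible set. Hence Theorem 5 contains [6, Theorem 14], and Theorem 3 also gives [6, Proposition 12] for $n\ge4$. The dominance guarantee thus extends to the relaxation used in the experiments of [6], where the diagonal constraints are omitted.
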